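# Nearly Logarithmic Depth of Graph Neural Network Policies for Fair Link Scheduling on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to lower-order factors, how deep a Graph Neural Network (GNN) must be to schedule links near-optimally at every network size. We consider long-horizon scheduling under primary interference on static planar Random Geometric Graphs (RGGs). The GNN sees only the conflict graph and independent random labels. Its width and horizon are unrestricted, but do not depend on the network size. The utility is proportional fairness plus any fixed nonnegative multiple of the sum rate. At every constant mean degree, some $L$-layer GNN attains the optimal link rates with mean error $\exp(-L/\log^{O(1)}L)$, and none does better than $e^{-O(L)}$. Both fairness and disorder matter. For the sum rate alone, at sufficiently large constant degree, the smallest loss is $L^{-2+o(1)}$. On a perfect grid, the error for the fair utility is $\Omega(L^{-2})$. The main tool is a local cutoff operator for faces of the capacity region. The results are asymptotic in $L$ and concern the existence of policies, not their training.

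## I. Introduction

GNNs are attractive wireless schedulers because one set of parameters runs on networks of any size. Garcia Camargo, Wang and Ribeiro [1], [2] bound the change in the output of a fixed GNN as an RGG grows, assuming that the graph is spectrally close to a Deterministic Grid Graph (DGG). Their link-level application is long-horizon scheduling [3]. Such bounds leave open whether any shallow GNN is close to optimal. An $L$-layer GNN sees $L$ hops, while the optimal schedule couples all links. We ask how fast the error of the best GNN decays with $L$, uniformly in the network size.

Existing local methods have losses that decay polynomially. Bui, Sanghavi and Srikant [4] attain a fraction $L/(L+2)$ of the capacity region with overhead $O(L)$. Partitioning methods, in scheduling [5] and in size transfer for learned optimization [6], pay for the links that they cut.

Exponential locality is known under other hypotheses. Optimizers of network programs are local under a spectral gap [7], or under uniformly regular local constraints [8]. The capacity region, however, has exponentially many constraints, and they are neither local nor independent. Kahn and Kayll [9] obtain decay of correlations for random matchings whose marginals stay a fixed factor inside this region, but optimal rates lie on its boundary. Lam and Sen [10] treat a single maximum weight matching with independent exponential weights, whereas our links carry no random weights.

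We prove the following rates for the best $L$-layer GNN.

| Objective | Network | Error per user |
|---|---|---|
| Fair utility | RGG of any constant degree, or grid with random vacancies | $\exp(-L^{1-o(1)})$ (Theorem 3) |
| Sum rate | RGG of large constant degree | $L^{-2+o(1)}$ (Theorem 4) |
| Fair utility | Perfect grid | $\Omega(L^{-2})$ (Theorem 5) |

To our knowledge, the first row is the first guarantee for this problem with faster than polynomial decay. The last row shows that the grid, which serves as the reference in [1], needs exponentially more depth than the random network.

The mechanism is the presence of users of degree one. Fairness forces such a user to be idle part of the time, and this idle time absorbs discrepancies between local solutions. We use it to show that optimal rates are locally determined (Theorem 1), and that prescribed rates can be locally turned into a schedule (Theorem 2).

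## II. Link Scheduling Policies Parameterized via Graph Neural Networks

A network $G=(V,E)$ consists of finitely many users in the plane, with a link between any two users at distance at most $1$.

**Definition 1 (Network models).** In an *RGG* of size $n\ge\lambda$, the users form a Poisson process of intensity $\lambda$ in a square of area $n/\lambda$. In a *DGG* they form the set $\{1,\dots,\sqrt n\}^2$. A *thinned grid* is a DGG from which each user is deleted independently with probability $p\in(0,1)$.

**Definition 2 (Conflict graph and schedules).** Two links conflict if they share a user. The conflict graph has adjacency matrix $\mathbf S$, and $d_e$ is the degree of link $e$ in it. A *schedule* gives each link a time set, which is a finite union of intervals in $[0,1)$, so that conflicting links get disjoint sets. The *rate* of a link is the measure of its time set.

The rate vectors of schedules form the capacity region $\mathcal C$, the convex hull of the matchings of $G$. For a fixed $\beta\ge0$, the fair rates are

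$$
r^\star(G)=\arg\max_{r\in\mathcal C}\sum_{e\in E}u(r_e),\qquad u(s)=\beta s+\log s. \tag{1}
$$

The case $\beta=0$ is proportional fairness, and a large $\beta$ favors the sum rate. Every link receives a minimum rate (Appendix B):

$$
r_e^\star\ge \frac1{1+\beta+d_e}. \tag{2}
$$

More generally, we call $r\in\mathcal C$ *$\theta$-fair* if $r_e\ge\theta/(1+d_e)$ for all $e$.

### A. Scheduling Policies on Conflict Graphs

Link $e$ has input features $(1,\xi_e)$, where the labels $\xi_e$ are independent and uniform on $\{1,\dots,Q\}$. As in the multi-feature architecture of [1], the layers are

$$
\mathbf X^{(l)}=\mathrm{ReLU}\big(\mathbf X^{(l-1)}\mathbf H_0^{(l)}+\mathbf S\mathbf X^{(l-1)}\mathbf H_1^{(l)}\big),\qquad l=1,\dots,L.
$$

The decisions in slot $t=1,\dots,T$ are $\mathbf p(t)=\mathbb 1\{\mathbf X^{(L)}\mathbf w_t>0\}$. Only transmissions without collisions count, so the policy $\Phi$ has rates

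$$
r(\Phi)=\frac1T\sum_{t=1}^T\mathbf p(t)\odot[\mathbf 1-\mathbf S\mathbf p(t)]_+ .
$$

The widths, the weights, $Q$ and $T$ may depend on $L$, but not on $n$.

### B. Optimality Across Scales

Let $\nu(G)$ be the size of a maximum matching, which is the optimal sum rate. We study the errors

$$
\mathcal E_n(\Phi)=\frac1n\,\mathbb E\sum_e|r_e(\Phi)-r_e^\star(G)|,
\qquad
\mathcal G_n(\Phi)=\frac1n\,\mathbb E\Big[\nu(G)-\sum_e r_e(\Phi)\Big].
$$

Expectations are over the network and the labels. Both errors compare the GNN with the centralized optimum of the whole network.

## III. Depth of Graph Neural Networks for Fair Scheduling

Throughout, $\lambda,p,\beta,\theta$ are fixed and $L$ exceeds a threshold that depends on them. A quantity is *negligible* if it is at most $\exp(-L/\log^C L)$ for an absolute constant $C$. This property survives square roots and multiplication by powers of $L$. Set

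$$
k=\lceil\log^4L\rceil,\quad N=2k^3,\quad D=N(2k+1),\quad \rho=3D,\quad
R=\Big\lfloor\frac L{\log^8L}\Big\rfloor,\quad J=\Big\lfloor\frac R{20\rho}\Big\rfloor .
$$

Users and links are both called *elements*. The distance between two elements is the least hop distance between their users. Given a reference link $e$, the *level* $\ell(g)$ of an element $g$ is its distance from $e$. The *window* $H_e$ consists of the links of level less than $R$. It is the ball of radius $R$ around $e$ in the conflict graph. A *leaf* is a user of degree one.

**Definition 3 (Tame link).** A level $j$ is *clean* if every user $v$ with $|\ell(v)-j|\le4\rho$ has degree at most $k$ and has a leaf within $k$ hops. The link $e$ is *tame* if:

1. all users within distance $L$ of $e$ have degree at most $L$; and
2. either no link has level $R$, or at least $J$ of the multiples of $10\rho$ in $[10\rho,R-10\rho]$ are clean.

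Tameness takes the place of the closeness assumption of [1]. In the random models it can be proved.

**Proposition 1.** *In an RGG or a thinned grid, fix a unit square. The probability that some link within Euclidean distance $2L$ of it is not tame is negligible, uniformly in $n$ and in the square.*

*Proof.* See Appendix D. ∎

### A. Locality of the Optimal Rates

**Theorem 1.** *There is a negligible $\eta_1$ such that every tame link $e$ of every network satisfies*
$$|r_e^\star(G)-r_e^\star(H_e)|\le\eta_1 .$$

*Proof.* See Appendix B. ∎

Thus a link can find its optimal rate by solving (1) in its own window. This does not yet give a schedule, since neighboring links must also agree on when to transmit.

### B. Local Construction of Schedules

**Definition 4 (Sequential rule).** A sequential rule starts from the empty schedule and processes links one at a time. When it processes $e$, it reads the conflict ball of radius $R+1$ around $e$, the current schedule there, and possibly an input at $e$. It changes time sets only in $H_e$, and leaves a valid schedule. It may use distinct link names to break ties.

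**Theorem 2.** *Fix $\theta>0$. There is a sequential rule, with input $r_e$ at link $e$, that has the following property. Let $r\in\mathcal C$ be $\theta$-fair, and process any set $F$ of tame links in any order. Then the final rate of every $f\in F$ differs from $r_f$ by a negligible amount.*

*Proof.* See Appendix C. ∎

The vector $r$ may lie on the boundary of $\mathcal C$, where no capacity is spare. The next statement converts sequential rules into GNNs. It combines network decomposition [11], [12] with the known use of random labels as identifiers [13], [14].

**Proposition 2.** *For every sequential rule, the labels determine a run on a subset of the links with the following properties.*

1. *The final time set of each link $e$ can be computed in $3L/4$ rounds of message passing. It is unchanged if only links within conflict distance $L/4$ of $e$ are processed.*
2. *If $e$ satisfies condition 1 of Definition 3, then all links within conflict distance $L/4$ of $e$ are processed, except with negligible probability.*
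3. *If the rule has no input, there is an $L$-layer GNN, independent of the network, that reproduces the rate of every such $e$ up to a negligible error, except with negligible probability.*

*Proof.* See Appendix E. ∎

### C. Optimal Depth on Random Geometric Graphs

We can now state the main result.

**Theorem 3.** *Consider RGGs with any fixed $\lambda>0$, or thinned grids with any fixed $p\in(0,1)$. Fix $\beta\ge0$ and $\theta>0$. There are an absolute constant $C$ and a model-dependent constant $c$ such that, for all sufficiently large $L$:*

1. *Some $L$-layer GNN satisfies $\displaystyle\sup_n\mathcal E_n(\Phi)\le\exp(-L/\log^CL)$.*
2. *Every $L$-layer GNN satisfies $\displaystyle\liminf_{n\to\infty}\mathcal E_n(\Phi)\ge e^{-cL}$.*
3. *If each link is given its entry of any $\theta$-fair vector $r=r(G)$, then $L$ rounds of message passing produce a schedule whose rates $x$ satisfy $\frac1n\mathbb E\|x-r\|_1\le\exp(-L/\log^CL)$.*

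*Proof.* See Appendix F. ∎

The depth needed for error $\varepsilon$ at all scales is therefore $\log(1/\varepsilon)$, up to a power of $\log\log(1/\varepsilon)$. This holds below, at and above the percolation threshold.

**Remark 1.** The problem in [1], [3] maximizes the sum rate under hard requirements $r\ge\delta$. If $\delta_e\ge\theta/(1+d_e)$, part 3 realizes any of its feasible rate vectors, including an optimal one. We do not prove that the optimal rates of that linear program can be computed locally.

## IV. Depth Without Fairness or Without Disorder

### A. Sum Rate on Random Geometric Graphs

**Theorem 4.** *There are absolute constants $\lambda_0,c,C>0$ such that the following holds for RGGs with fixed $\lambda\ge\lambda_0$ and all sufficiently large $L$. Every $L$-layer GNN satisfies*
$$\liminf_{n\to\infty}\mathcal G_n(\Phi)\ge \frac{c}{\lambda L^2},$$
*and some $L$-layer GNN satisfies $\limsup_{n}\mathcal G_n(\Phi)\le L^{-2}\log^CL$.*

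*Proof.* See Appendix G. ∎

Without fairness, the required depth is $\varepsilon^{-1/2+o(1)}$. The obstruction is parity. A local policy leaves an avoidable idle user in a constant fraction of the regions of diameter about $L$. The same proof applies to policies that know the user positions.

### B. Fair Scheduling on Deterministic Grids

**Theorem 5.** *On DGGs, for every $\beta\ge0$, every $L$-layer GNN satisfies*
$$\liminf_{n\to\infty}\mathcal E_n(\Phi)\ge\frac1{2(2L+5)^2}.$$

*Proof.* See Appendix H. ∎

This bound uses the fact that the GNN has no coordinates. By Theorem 3, any positive density of vacancies reduces the required depth from polynomial to nearly logarithmic in $1/\varepsilon$.

## V. Conclusions

On planar RGGs of any constant degree, one GNN of nearly logarithmic depth attains the fair optimum at all network sizes. Polynomial depth is needed on a perfect grid, and also for the sum rate alone at large constant degree.

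Our exponents and widths are large, so the results do not quantify the performance of three-layer models. Efficient widths, guarantees for training, Gaussian perturbations of grids, and the locality of the linear program in Remark 1 are not addressed here.

## Appendix: Supplementary Material

### A. A Cutoff Operator for Faces of the Capacity Region

**Volume.** Suppose all users within distance $s$ of an element have degree at most $\Delta$. By disc packing, a maximal independent set of these users has size at most $(2s+3)^2$. Hence at most $(\Delta+1)^2(2s+3)^2$ elements lie within distance $s$. For $s=\Delta=L$ this is at most $L^5$. Put

$$\Lambda=(k+1)^2(2\rho+3)^2,\qquad \Gamma=(k+3)\Lambda .$$

Packing also shows that a connected set of users of Euclidean diameter at most $s$, where $s\ge1$, has hop diameter $O(s^2)$.

**Faces.** Extend a rate vector $x$ to users by the idle times $x_v=1-\sum_{f\ni v}x_f$. A matching becomes a $0/1$ vector on elements. For $S\subseteq V$, let $\partial S$ consist of the users in $S$ and the links with exactly one end in $S$. Write $x(F)=\sum_{g\in F}x_g$. Edmonds' theorem [15] states that $x\in\mathcal C$ if and only if

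$$
x\ge0,\qquad x(\partial\{v\})=1\ \text{ for all }v,\qquad x(\partial S)\ge1\ \text{ whenever }|S|\text{ is odd}. \tag{3}
$$

It suffices to check connected sets $S$, because an odd set has an odd component.

An odd set is *tight* if $x(\partial S)=1$. Let $W(x)$ be the space of vectors $h$ supported on $\operatorname{supp}x$ with $h(\partial S)=0$ for all tight $S$. It is the direction space of the smallest face of $\mathcal C$ that contains $x$.

**Draining.** A user is *$\delta$-drained* if it starts a path of at most $k$ links, each of rate at least $\delta$, that ends at a user with idle time at least $\delta$. We repeatedly use the following fact.

> **(D)** If $S$ contains $q$ users that are $\delta$-drained and at pairwise distance greater than $2k$, then $\partial S$ contains $q$ distinct elements of value at least $\delta$, one on each path.

Indeed, the paths are disjoint. On each, take the first link that leaves $S$, or the final user if there is no such link.

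**Lemma 1 (Cutoff).** *Let $x\in\mathcal C$, and suppose every user $v$ with $|\ell(v)-j|\le\rho$ is $1/N$-drained. There is a linear map $P:W(x)\to W(x)$, depending only on $x$ and $j$, such that*

$$
(Ph)_g=h_g\ \text{ if }\ell(g)\le j-\rho,\qquad (Ph)_g=0\ \text{ if }\ell(g)\ge j+\rho,
$$

$$
|(Ph)_g|\le|h_g|+(k+2)\sum_{f\in E:\ \operatorname{dist}(f,g)\le\rho}|h_f|\quad\text{for all }g. \tag{4}
$$

*In particular, $\|Ph\|_\infty\le\Gamma\|h\|_\infty$ if $j$ is clean.*

*Proof.* Consider the components of the graph of links with positive rate. A tight set meets one component in a tight set, and its other pieces have no support in their boundaries. So $W(x)$ is a direct sum over components, and we define $P$ on each summand. A component with no user of level $j$ lies entirely below or above that level, and we take the identity or zero, respectively.

Any other component contains a user with positive idle time. Every nonempty subset of it then has $x(\partial S)>0$, so its tight subsets are connected. We work in one such component.

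*Tight sets near level $j$ are small.* Suppose a tight set $S$ contains a user $v$ with $|\ell(v)-j|\le2D$. Then all its users are at distance less than $D$ from $v$. Otherwise $S$ has users at distances $0,2k+1,\dots,N(2k+1)$ from $v$, and (D) gives $x(\partial S)>1$.

*A laminar family suffices.* Let $\mathcal L$ be a maximal family of tight sets in which any two are nested or disjoint. The standard uncrossing argument [16] shows that its constraints span all tight constraints on $\operatorname{supp}x$. We recall it.

Suppose a tight set $S$ is outside the span, and choose it to cross the fewest members of $\mathcal L$. By maximality it crosses some $O\in\mathcal L$. One of the pairs $(S\cap O,S\cup O)$ and $(S\setminus O,O\setminus S)$ consists of odd sets $S_1,S_2$, and

$$1_{\partial S}+1_{\partial O}\ge1_{\partial S_1}+1_{\partial S_2}.$$

By (3), both sets are tight and equality holds on $\operatorname{supp}x$. Both cross fewer members of $\mathcal L$ than $S$ does. So they are in the span, and hence so is $S$, a contradiction.

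The maximal members of $\mathcal L$ partition the component, since singletons are tight. Call them *parts*. Below, $O$ ranges over $\mathcal L$.

*Building blocks.* Let $S$ be a part and $g\in\partial S\cap\operatorname{supp}x$. From a convex decomposition of $x$, choose a matching that contains $g$. Let $m_{S,g}$ be the indicator of its links inside $S$. This matching has exactly one element in the boundary of each tight set. Therefore

$$(1_g+m_{S,g})(\partial O)=1\qquad\text{for }O\subseteq S. \tag{5}$$

For a support link $g$ between parts $S$ and $S'$, put $b_g=1_g+m_{S,g}+m_{S',g}$. For a user $g\in S$ with $x_g>0$, put $b_g=1_g+m_{S,g}$. In both cases, $b_g(\partial O)$ is $1$ if $O$ lies in a part touched by $g$, and $0$ otherwise.

*The operator.* Let $A$ be the union of the parts that contain a user of level at most $j$. All users of $A$ have level less than $j+D$.

Consider a support link $f=vw$ with $v\in A$ and $w\notin A$, so that $j\le\ell(v)<j+D$. Let $S$ be the part of $v$. Along a draining path from $v$, list the links that change part, followed by the final user. Call this list $g_1,\dots,g_s$, where $s\le k+1$. Define

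$$q_f=\sum_{i=1}^s(-1)^{i-1}b_{g_i}-m_{S,f}.$$

On $\partial O$, the alternating sum telescopes to $\mathbb 1\{O\subseteq S\}$. By (5), $q_f(\partial O)=\mathbb 1\{v\in O\}$. Also $\|q_f\|_\infty\le k+2$, and $q_f$ is supported on elements of $\operatorname{supp}x$ within distance $k+D$ of $v$.

Let $h^A$ be the restriction of $h$ to the users and links contained in $A$, and set

$$Ph=h^A+\sum_f h_fq_f,$$

where the sum is over the support links leaving $A$. For $O\subseteq A$, the sum restores exactly the terms of $h(\partial O)$ that $h^A$ omits. For all other $O$, both terms vanish on $\partial O$. Hence $Ph\in W(x)$. The remaining claims follow from the bounds on $q_f$. ∎

### B. Locality of the Optimal Rates

We prove (2) and Theorem 1. Call the links of level $R$ the *cut*. Give them weight $w_f=t\in(0,1]$, and give all other links weight $1$. Let $x=x(t)$ maximize $\sum_fw_fu(x_f)$ over $\mathcal C$. Thus $x(1)=r^\star(G)$.

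**Minimum rates.** Let $w_f=1$. Setting the rate of $f$ to $1$ and the rates of its conflicting links to $0$ gives a feasible vector. The derivative toward this vector is nonpositive, so

$$
(1-x_f)(\beta+1/x_f)\le\sum_{g\text{ conflicts with }f}(\beta x_g+1)\le2\beta(1-x_f)+d_f .
$$

Hence $x_f\ge1/(1+\beta+d_f)$, which proves (2).

If the cut is empty, $H_e$ is a whole component and Theorem 1 is immediate. Otherwise the component of $e$ is large, so the neighbor of any leaf in it has a second link. The idle time of the leaf is at least the rate of that link. It follows that, for every clean level $j\le R-10\rho$, all users within $2\rho$ levels of $j$ are $k^{-2}$-drained. Links at these levels have rate at least $k^{-2}$.

**The endpoint $t\to0$.** Comparing $x(t)$ with any fixed vector of positive feasible rates shows that its limit points maximize the utility of the links outside the cut. That problem splits into one on $H_e$ and one on the remaining links. Hence $x_e(t)\to r_e^\star(H_e)$.

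**Linearization.** By strong concavity, $x(t)$ is locally Lipschitz on $(0,1]$. There are finitely many faces. So all but countably many $t$ are accumulation points of parameters whose optimizers have the same smallest face as $x(t)$.

Along these parameters, $\sum_fw_fu'(x_f)y_f=0$ for all $y\in W(x)$. For almost every $t$, the derivative $h=\dot x(t)$ therefore lies in $W(x)$ and satisfies

$$
\sum_{f\in E} \frac{w_fh_fy_f}{x_f^2}=\sum_{f\in\text{cut}}u'(x_f)\,y_f\qquad\text{for all }y\in W(x). \tag{6}
$$

Let $\mathcal D(s)=\sum_{f\in E:\,\ell(f)\le s}w_fh_f^2/x_f^2$. The cut has at most $L^5$ links, and $u'(x_f)\le(1+\beta)/x_f$. Taking $y=h$ and applying Cauchy–Schwarz gives

$$\mathcal D(\infty)\le(1+\beta)^2L^5/t .$$

**Decay.** We use the hole-filling argument of elliptic regularity theory. For one of the clean levels $j$ in Definition 3, take $y=Ph$ in (6). The right side vanishes. By (4) and the volume bound,

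$$
\mathcal D(j-3\rho)\le\sum_{|\ell(f)-j|<\rho}\frac{|h_f|\,|(Ph)_f|}{x_f^2}
\le k^4\Gamma\,\big[\mathcal D(j+3\rho)-\mathcal D(j-3\rho)\big].
$$

Iterating over $J$ clean levels yields

$$
h_e^2\le\mathcal D(0)\le\Big(1+\frac1{k^4\Gamma}\Big)^{-J}\frac{(1+\beta)^2L^5}{t}.
$$

Take square roots and integrate over $t\in(0,1]$. Since $J/(k^4\Gamma)\ge L/\log^{O(1)}L$, the result is negligible. ∎

### C. Local Construction of Schedules

**Lemma 2 (Insertion).** *There is a negligible $\eta_2$ with the following property. Let $e$ be tame, and let a schedule have rates $x$. Suppose that increasing only the rate of $e$ gives $x'\in\mathcal C$. If some link has level $R$, suppose also that all users within $2\rho$ levels of the clean levels in Definition 3 are $k^{-2}$-drained for $x$. Then there is a schedule, unchanged outside $H_e$, that gives each $f\in H_e$ rate at least $x'_f-\eta_2$.*

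*Proof.* If no link has level $R$, decompose $x'$ into matchings on the component $H_e$. Otherwise fix clean levels $j_1<\dots<j_J$ from Definition 3.

Set the rates of $x$ and $x'$ outside $H_e$ to zero. This preserves feasibility and the draining hypothesis. Let $M(\omega)$ be the matching that is active in $H_e$ at time $\omega$. We interpolate between $M(\omega)$ at the border of the window and the constant vector $x$ at its center, while keeping the time average exactly $x$.

*Step 1: sampling.* Call an element *heavy* if it has level less than $R$ and $x_g\ge k^{-2}$. A batch of $k^3$ independent uniform times gives matchings that cover all heavy elements, except with probability at most $L^5e^{-k}\le1/2$. We can therefore couple two batches so that at least one always covers them.

Let $Y$ be the average of the resulting $N$ matchings. Choose one of the $N$ times uniformly, call it $\omega$, and put $M=M(\omega)$. Then $\omega$ is uniform, $\mathbb EY=x$, and $\mathbb E[M\mid Y]=Y$.

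Let $Y'$ be a copy of $Y$ independent of everything so far, and put $\bar Y=(Y+Y')/2$. By symmetry,

$$\mathbb E[M\mid\bar Y]=\mathbb E[Y'\mid\bar Y]=\bar Y. \tag{7}$$

Both $M$ and $Y'$ lie in the smallest face containing $\bar Y$. Both $Y'$ and $\bar Y$ are at least $1/N$ on heavy elements. All entries of $\bar Y$ are multiples of $1/(2N)$, so every positive slack of $\bar Y$ in (3) is at least $1/(2N)$. Let $P_i$ be the operator of Lemma 1 for $\bar Y$ and $j_i$.

*Step 2: interpolation.* Put $\kappa=1/(4N\Gamma\Lambda)$. For $0\le i\le J$, define

$$
\phi_i=\frac1{1+e^{-\kappa(i-J/2)}},\qquad \mu_i=\phi_i(1-\phi_i),\qquad
y_i=\phi_i^2M+2\mu_i\bar Y+(1-\phi_i)^2Y' .
$$

Each $y_i$ lies in $\mathcal C$, and $h_i=y_i-y_{i-1}$ lies in $W(\bar Y)$. Since $\phi_i-\phi_{i-1}=(e^\kappa-1)\phi_{i-1}(1-\phi_i)\le2\kappa\mu_i$, we have $\|h_i\|_\infty\le4\kappa\mu_i$. Define

$$Z=y_J-\sum_{i=1}^JP_ih_i .$$

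Each $P_i$ is linear and determined by $\bar Y$. Thus (7) gives $\mathbb EZ=x$.

Let *band $i$* be the levels in $(j_i-\rho,j_i+\rho)$. Below band $1$ we have $Z=y_0$, between bands $i$ and $i+1$ we have $Z=y_i$, and above band $J$ we have $Z=y_J$. Let *zone $i$* be band $i$ together with the two adjoining gaps. There $Z=y_i-P_ih_i$, so

$$|Z_g-(y_i)_g|\le\frac{\mu_i}{N\Lambda}\qquad\text{in zone }i. \tag{8}$$

*Step 3: $Z\in\mathcal C$.* Since $Z-\bar Y\in W(\bar Y)$, the vector $Z$ vanishes off $\operatorname{supp}\bar Y$. It also satisfies $Z(\partial S)=1$ for every $S$ that is tight for $\bar Y$, including singletons. On the support we have $y_i\ge\mu_i/N$, so (8) gives $Z\ge0$.

Let $S$ be odd and connected. The levels of $\partial S$ form an interval. If this interval meets no band, then $Z$ agrees with a single $y_i$ on $\partial S$, and the constraint holds.

Otherwise choose $g_0\in\partial S$ with $M_{g_0}=1$. Among the bands met by $\partial S$, let band $i$ be nearest in level to $g_0$. Then $g_0$ lies in zone $i$, and $S$ contains a user $v$ with $|\ell(v)-j_i|\le\rho$. There are two cases.

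- Suppose $S$ lies within distance $2D$ of $v$. Then $\partial S$ lies in zone $i$ and has at most $\Lambda$ elements. If $S$ is not tight for $\bar Y$, then $y_i(\partial S)\ge1+\mu_i/N$, and (8) gives $Z(\partial S)\ge1$.
- Suppose it does not. By (D) applied to $x$, the set $\partial S$ has $2N+1$ heavy elements within distance $\rho$ of $v$. Let $B$ consist of these elements and $g_0$. It lies in zone $i$, and $|B|\le\Lambda$. We have $M(B)\ge1$ and $\bar Y(B),Y'(B)\ge2$. Hence $y_i(B)\ge2-\phi_i^2\ge1+\mu_i$, and (8) gives $Z(\partial S)\ge Z(B)\ge1$.

*Step 4: raising the rate of $e$.* Partition $[0,1)$ according to the matching that is active in the whole network. Let $z(\omega)$ be the conditional expectation of $Z$ given the class of $\omega$. Then $z(\omega)\in\mathcal C$ and $\int_0^1z=x$.

Put $a=(1-\phi_0)^2\ge1/2$. Since $Y'$ is independent of $\omega$, at levels up to $j_1-\rho$ we have

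$$z(\omega)=ax+(1-a)y(\omega)\quad\text{for some }y(\omega)\in\mathcal C. \tag{9}$$

We claim that $z'(\omega)=z(\omega)+a(x'-x)$ lies in $\mathcal C$. Only the coordinates of $e$ and its two users change. At the levels covered by (9), $z'$ agrees with the feasible vector $ax'+(1-a)y$. The value on $\partial S$ changes only if $S$ contains both users of $e$, and then it decreases by at most $2$.

It remains to check connected odd sets that contain both users and reach level $j_1-\rho$. Such a set has users at levels $j_1-2\rho+s(2k+1)$ for $s=0,\dots,N$. By (D) and (9), $z(\partial S)\ge aNk^{-2}\ge3$. This proves the claim.

*Step 5: joining the old schedule.* On each time class, decompose $z'(\omega)$ into matchings of $H_e$. The resulting rates are $x+a(x'-x)$, which are within $2\phi_0$ of $x'$.

A conflict with a link outside $H_e$ can occur only at a user $v$ of level $R$. When an outside link uses $v$, that user is idle in $M(\omega)$, so $z'_v(\omega)\ge\phi_J^2$. Deleting the conflicting transmissions costs each link of $H_e$ at most $1-\phi_J^2\le2\phi_0$. Finally, $\eta_2=4\phi_0\le4e^{-\kappa J/2}$ is negligible. ∎

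**Proof of Theorem 2.** When processing $e$, let $x'$ be the current rate vector with the rate of $e$ replaced by $r_e$. The rule chooses a schedule that is unchanged outside $H_e$ and has rates exactly $(x'_f-\eta_2)_+$ on $H_e$. If there is no such schedule, it does nothing.

We show by induction that unprocessed links have rate zero, and that processed links have rates in $[r_f-L^5\eta_2,\,r_f]$. This invariant gives $x'\le r$ on links, so $x'$ is feasible.

To check draining, take a user within $2\rho$ levels of a clean level, and a path of at most $k$ links from it to a leaf. The links on or adjacent to this path have $r_f\ge\theta/(2k)\ge2k^{-2}$.

- If all links of the path have been processed, their rates are at least $k^{-2}$. The idle time of the leaf is at least $r_{f'}$, where $f'$ is a second link at its neighbor.
- Otherwise, stop just before the first unprocessed link $f$. The user reached has idle time at least $r_f$.

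Thus Lemma 2 applies, and trimming time sets gives the exact rates required. Each $f\in F$ is affected by at most $L^5$ steps, which preserves the invariant. ∎

### D. Tameness of Random Networks

We prove Proposition 1. Call a user *bad* if its degree exceeds $k$, or if its $k$-hop neighborhood has no leaf and is not its whole component. Constants in this subsection may depend on $\lambda$ or $p$.

**A user is rarely bad.** Place a user $v$ at a given location. Let $B_t$ be the box of sup-norm radius $t$ around it. Choose $t_*=c\sqrt k$ so that connected subsets of $B_{t_*+4}$ have hop diameter at most $k$.

Reveal the users in order of sup-distance from $v$. For each $a=5,10,\dots\le t_*$, stop at the first $\tau\in(a,a+1]$, if there is one, at which the component of $v$ inside $B_\tau$ has a user $w$ on the boundary of $B_\tau$. Let $\mathbf n$ be an outward axis direction at $w$. Make the following trial in the unrevealed region.

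- In an RGG, consider the rectangle of width $4$ centered laterally at $w$ and extending $3$ units in direction $\mathbf n$. The trial succeeds if it contains exactly two users, within distance $0.05$ of $w+0.8\mathbf n$ and of $w+1.6\mathbf n$, respectively.
- In a thinned grid, the trial succeeds if $w+\mathbf n$ is present and its other three neighbors are absent.

A success produces a leaf within $k$ hops of $v$, and is determined inside $B_{a+4}$. Skip the at most four values of $a$ for which a side of the deployment square is at distance in $(a,a+4]$ from $v$. By the strong Markov property, every other trial succeeds with conditional probability at least a positive constant.

If the component of $v$ extends beyond $k$ hops, all these trials take place. Together with the Poisson tail of the degree, this gives $\mathbb P(v\text{ is bad})\le Ce^{-c\sqrt k}$.

**Few levels are spoiled.** Divide the plane into cells of side $1/2$, and consider the $O(L^2)$ cells within distance $4L$ of the given square. Except with negligible probability, each has at most $L/50$ users. This gives condition 1 of Definition 3.

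By the Mecke formula, or directly on the grid, a cell contains a bad user with probability at most $q=Ce^{-c\sqrt k}$. This event depends only on the users within distance $k+2$ of the cell. Split the cells into $s=O(k^2)$ classes, within each of which these events are independent. The probability that more than $J/2$ cells contain bad users is at most

$$s\,(CL^2q)^{J/(2s)},$$

which is negligible.

A cell is a clique. For any reference link, it therefore occupies at most two consecutive levels and spoils at most one multiple of $10\rho$. There are at least $2J-2$ candidate multiples, so at least $J$ are unspoiled. If a link of level $R$ exists, no $k$-hop neighborhood contains the whole component, and the unspoiled multiples are clean. ∎

### E. From Sequential Rules to Graph Neural Networks

We prove Proposition 2. All distances here are conflict distances.

**Names.** Take $Q=L^{6L}$, and read a label as $L$ independent digits in $\{1,\dots,L^6\}$. A link looks for the first position at which its digit differs from the digits of all other links within distance $L/2$. Its *name* is that position together with the digit.

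There are $L^7$ possible names, and named links within distance $L/2$ have different names. Under the degree condition at $e$, a link within distance $L/3$ of $e$ is unnamed with probability at most $L^{-L}$. We process exactly those links whose balls of radius $R+1$ are fully named. This proves part 2.

**Order.** Join two links to be processed if their distance is at most $3R$. We use [11, Theorem 2.3]: on a graph with at most $q$ nodes and distinct $O(\log q)$-bit identifiers, a deterministic algorithm running for $O(\log^7q)$ rounds assigns $O(\log q)$ colors, so that any two nodes of a connected monochromatic cluster are at distance $O(\log^3q)$.

Run this algorithm on the auxiliary graph with $q=L^7$. It takes $O(R\log^7L)=o(L)$ rounds on the conflict graph. It remains correct although names are only locally distinct. Indeed, a violation, together with everything that determines it, would lie in a ball of radius $o(L)$. That ball has distinct names and hence at most $q$ named links.

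Process the colors in turn, and process each cluster in order of names. Steps in different clusters of one color commute. Influence travels $O(R\log^3L)$ per color, and $o(L)$ in total. Including the computation of names, $L/2+o(L)$ rounds suffice. This proves part 1.

**Layers.** Give each link its label as an initial state. In each round, replace the state by the pair formed by the old state and the multiset of neighboring states. For degrees up to $2L$, there are finitely many possible states in each round.

One GNN layer performs one round. A linear function of the link's one-hot state and the sum of its neighbors' one-hot states encodes the new state injectively as an integer $s$. The new one-hot state is linear in ReLU features, because for integers $a$,

$$\mathbb 1\{s=a\}=(s-a+1)_+-2(s-a)_++(s-a-1)_+ .$$

The constant feature is carried along, and the first layer encodes the labels in the same way.

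Except with negligible probability, the labels within distance $L$ of $e$ are distinct. After $\lfloor3L/4\rfloor+1$ rounds, the states of $e$ and its neighbors then determine their labeled balls of radius $\lfloor3L/4\rfloor$, and hence their time sets. Pad the network to depth $L$ with identity layers.

Let the readout for slot $t$ indicate whether $(t-1)/T$ belongs to the time set. There are no collisions at $e$. Only finitely many time sets can occur, so a sufficiently large $T$ approximates all their measures with negligible error. This proves part 3. ∎

### F. Optimal Depth on Random Geometric Graphs

We prove Theorem 3.

**Part 1.** Use the rule of Theorem 2 with fairness parameter $1/(2+2\beta)$ and targets

$$\hat r_f=\big(r_f^\star(H_f)-\eta_1\big)_+ .$$

Problem (1) depends only on the conflict graph. The rule can therefore compute $\hat r_f$ itself, and needs no input. Let $\Phi$ be the GNN given by Proposition 2.

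Suppose the set $F$ of links within conflict distance $L/4$ of $e$ consists of tame links. By Theorem 1, $r_f^\star-2\eta_1\le\hat r_f\le r_f^\star$ on $F$. Extend $\hat r|_F$ by $r^\star$ outside $F$. This vector is feasible. It has the required fairness by (2), since $d_f\le2L$ on $F$.

Theorem 2 and Proposition 2 now show that $|r_e(\Phi)-r_e^\star|$ is negligible, except with negligible probability over the labels.

The number of links meeting a unit square has a bounded second moment, and each link has error at most $1$. By Proposition 1 and Cauchy–Schwarz, their expected total error is negligible. Summing over $O(n)$ unit squares proves part 1.

**Part 3.** Repeat this argument with the given targets, using only parts 1 and 2 of Proposition 2.

**Part 2.** Consider a component that is a path with $2L+6$ links. Pairing consecutive links and using concavity shows that all its optimal rates equal $1/2$.

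The expected rate of a link under $\Phi$ depends only on its conflict ball of radius $L+1$. For a middle link of the path, this ball is the same as in a cycle of length $2L+5$. A matching of that cycle has at most $L+2$ links. By symmetry, the expected rate is at most $\frac12-\frac1{2(2L+5)}$.

In either random model, a rectangle of size $O(L)\times O(1)$ contains such a component with probability at least $e^{-O(L)}$. Summing over $\Omega(n/L)$ disjoint rectangles proves part 2. ∎

### G. Sum Rate on Random Geometric Graphs

We prove Theorem 4. For large $n$, divide the deployment square into equal *cells* of side between $1/4$ and $1/3$, grouped into *blocks* of $11\times11$ cells. Two cells that share a side form a clique, and each cell has links to at most $121$ cells.

A cell is *dense* if it has at least $130$ users. A block is *good* if all its cells are dense. Blocks are good independently, with probability tending to $1$ as $\lambda\to\infty$. We choose $\lambda_0$ large enough for the standard Peierls estimates below [17].

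The next lemma combines a clique exchange, as in [18], with pairing along a tree, as in [19].

**Lemma 3.** *Let $K$ be a side-connected union of dense cells, and let $M$ be a matching. There is a matching that covers the same users outside $K$ and all but at most one user of $K$. It differs from $M$ only within one hop of $K$.*

*Proof.* Delete the links of $M$ inside $K$. Whenever two links join the same outside cell to the same cell of $K$, replace them by the link between their outside ends. Each cell of $K$ then has at least nine free users.

Process a spanning tree of the cells from the leaves to the root. If a cell other than the root has an odd number of free users, match one of them into its parent. Then pair its remaining users. Only the root can keep a free user. ∎

**Lower bound.** Fix a slot. The successful links form a matching. Let $I$ be the number of users it leaves idle, and let $I^\star=|V|-2\nu(G)$. The loss in this slot is $(I-I^\star)/2$. Whether a user is idle depends only on the configuration within Euclidean distance $L+2$.

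Let $K$ be the largest side-connected cluster of good blocks. For large $n$, it contains at least half of the blocks in expectation. Choose a sublattice of blocks with spacing $L+2$, and call the central cells of its blocks in $K$ *test cells*. By averaging over shifts, we may choose the sublattice so that the number $q$ of test cells satisfies $\mathbb Eq\ge cn/(\lambda L^2)$.

Condition on which cells are dense, and on everything outside the test cells. The contents $\zeta_1,\dots,\zeta_q$ of the test cells, including the labels of incident links, remain independent. For large $\lambda$, the number of users in each has either parity with probability at least $1/3$.

Test cells are more than $2L+4$ apart. Hence

$$I=I_0+\sum_{i=1}^qI_i(\zeta_i),$$

where $I_0$ is constant and the $I_i$ take nonnegative integer values. Since $I\equiv|V|\pmod2$, changing the parity of the number of users in $\zeta_i$ changes the parity of $I_i$. Thus $\mathbb EI_i\ge\min I_i+1/3$.

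Let $\zeta^0$ minimize every $I_i$. Then the conditional expectation satisfies

$$\mathbb EI\ge I(\zeta^0)+q/3\ge I^\star(\zeta^0)+q/3 .$$

No link joins a test cell to a user outside $K$. For any $\zeta$, keep the links of a maximum matching for $\zeta^0$ that touch users outside $K$, and apply Lemma 3. This gives $I^\star(\zeta)\le I^\star(\zeta^0)+1$. Therefore $\mathbb E(I-I^\star)\ge\mathbb Eq/3-1$. Averaging over slots and letting $n\to\infty$ proves the lower bound.

**Upper bound.** Use a schedule that consists of one matching at all times. When processing $e$, augment it along paths contained in $H_e$ until no such augmenting path remains. Augmenting paths are induced paths of the conflict graph whose exchange enlarges the matching, so this is a sequential rule. Covered users stay covered.

Let $M$ be the final matching of the run in Proposition 2. Choose a maximum matching $M^\star$ that covers all users covered by $M$. Call a user *missed* if only $M^\star$ covers it. The loss is half the number of missed users.

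Put $b=\lceil\log^2L\rceil$ and $s=\lfloor R/b^3\rfloor$. Group the blocks into *tiles* of $b\times b$ blocks. Except with probability $O(e^{-cb})$, the eight tiles around a given tile contain a side-connected circuit of good blocks that surrounds it. The circuits of two tiles sharing a side intersect.

Fix a square of $s\times s$ tiles away from the deployment boundary. With probability $1-O(L^{-10})$, all its tiles have such circuits, and all links within Euclidean distance $L$ of it are processed. We claim that the square then contains at most one missed user.

Let $K$ be the union of these circuits. Let $X$ be the set of users outside $K$ that are enclosed by one of the circuits and belong to the component of $K$. No link can jump over a circuit. So any user of the square outside $X\cup K$ belongs to a component of hop diameter $O(b^2)$. The rule solves such components exactly, and they have no missed users.

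Every user of $X$ is within $O(b^2)$ hops of $K$, and $K$ has hop diameter $O(sb^2)=o(R)$. Fix a link $e$ inside $K$, and let $M_e$ be the matching just after $e$ is processed.

Combine the links of $M^\star$ that touch $X$ with the links of $M_e$ that touch users outside $X\cup K$. They form a matching, because blocks have side greater than $2$. Apply Lemma 3 to it. The result differs from $M_e$ only inside $H_e$. It covers the same users as $M_e$ outside $X\cup K$, and all but at most one of the users that $M^\star$ covers in $X\cup K$.

If $X\cup K$ had two missed users, this matching would be larger than $M_e$. Then $M_e$ would have an augmenting path in $H_e$, a contradiction. This proves the claim.

By Cauchy–Schwarz, each such square has $1+o(1)$ missed users or fewer in expectation. Squares near the deployment boundary contribute $o(n)$ in total. The limiting loss per user is therefore $O((sb)^{-2})=L^{-2}\log^{O(1)}L$. Passing to a GNN by Proposition 2 adds a negligible term. ∎

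### H. Fair Scheduling on Deterministic Grids

We prove Theorem 5. The constant rate $1/4$ is feasible, because the links of a grid split into four matchings. Also $\sum_er_e^\star\le n/2$ and $|E|=2n-2\sqrt n$. By Jensen's inequality, the optimal utility exceeds that of the constant vector by $O(\sqrt n)$. Since $u''\le-1$, we get $\sum_e(r_e^\star-1/4)^2=O(\sqrt n)$. Hence

$$\frac1n\sum_e|r_e^\star-1/4|\to0 .$$

We now compare with an odd torus, a standard obstruction for local algorithms on grids [20]. Put $j=2L+5$. Every link far from the boundary of the grid has the same conflict ball of radius $L+1$ as a link of the $j\times j$ torus. It therefore has the same expected rate under $\Phi$.

The torus has $2j^2$ links, all with the same expected rate, and its matchings have at most $(j^2-1)/2$ links. This expected rate is thus at most $\frac14-\frac1{4j^2}$. Summing over the $2n-o(n)$ links far from the boundary gives $\liminf_n\mathcal E_n(\Phi)\ge1/(2j^2)$. ∎
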